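\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Convergence Thresholds for Exact and Averaged\\ Neural Tangent Kernel Weights in Physics-Based Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss terms of a physics-informed neural network are often weighted by the inverse block traces of its neural tangent kernel (NTK). Hirsch and Pichi stated that gradient descent with such weights drives the averaged squared residual to zero at the rate $O(1/T)$ whenever the NTK spectrum stays in an interval $[k_{\min},k_{\max}]\subset(0,\infty)$. We show that convergence is in fact governed by a threshold on $\kappa=k_{\max}/k_{\min}$. For two loss terms, the last iterate converges exponentially at small learning rates if $\kappa<2+\sqrt5+2\sqrt{2+\sqrt5}\approx8.352$. For any larger $\kappa$, there is a smooth problem on which the method fails at every learning rate. We determine the threshold exactly for up to six loss terms, and to within $6\times10^{-4}$ for any number of terms. We then prove that a clipped moving average of the traces removes the restriction on $\kappa$. With an $L$-smooth loss, learning rate $\eta<2/L$, and averaging parameter $\alpha<(2-L\eta)\eta k_{\min}$, convergence is exponential for every realization of nonnegative trace estimates. The limiting value $2k_{\min}$ of $\alpha/\eta$ is optimal.
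\end{abstract}

\section{Introduction}

The weighted sum method replaces several objectives $\calL_1,\dots,\calL_m$ by the single objective
\[
    \calL(\theta)=\sum_{j=1}^m\lambda_j\calL_j(\theta).
\]
It is the standard way to train a physics-informed neural network (PINN) \cite{Raissi}. There, one objective measures the residual of a partial differential equation (PDE), and the others measure the boundary and initial conditions. These terms can be learned at very different speeds. Wang, Yu, and Perdikaris \cite{WYP} therefore proposed to take $\lambda_j$ inversely proportional to the trace of the $j$-th diagonal block of the \textit{neural tangent kernel} (NTK) \cite{Jacot}, and to recompute it as training proceeds.

Gradient descent then follows a different loss at each step. Hirsch and Pichi \cite{HP} studied this iteration for smooth losses whose NTK eigenvalues stay in an interval $[k_{\min},k_{\max}]\subset(0,\infty)$. Their main results \cite[Theorems 1 and 2]{HP} state that, for a small learning rate, the averages of the squared residuals and gradients over $T$ steps are $O(1/T)$. They also proposed a cheaper algorithm, based on a moving average of random sketches, without analyzing its convergence. The proof of their Theorem 1 has a gap, and the statements do not hold in this generality (Remark \ref{rem:gap}). This leaves two questions. For which kernels do the trace weights give convergence? And can averaging give convergence for all kernels?

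The answer to the first question is a threshold $\kappa_m$ on $\kappa=k_{\max}/k_{\min}$, which depends on the number of loss terms:
\begin{center}
\begin{tabular}{c|cccccc}
$m$ & $2$ & $3$ & $4$ & $5$ & $6$ & $\ge7$\\ \hline
$\kappa_m$ (rounded) & $8.352$ & $6.578$ & $6.089$ & $5.907$ & $5.841$ & $5.828$
\end{tabular}
\end{center}
For $\kappa<\kappa_m$, we improve the averaged $O(1/T)$ bound to exponential convergence of the residuals, gradients, and parameters (Theorem \ref{thm:ntk}). For $m\le6$ and $\kappa>\kappa_m$, and for $m\ge7$ and $\kappa\ge5.829$, we construct a problem that satisfies all hypotheses of \cite{HP} globally and on which the trace weights fail at every learning rate (Theorem \ref{thm:failure}). The classical estimate for the squared residual norm only reaches $3+2\sqrt2\approx5.828$. To get to $\kappa_m$, we use an $\ell^q$ norm of the block residuals with a specific $q<2$, together with a reverse Cauchy--Schwarz inequality adapted to it.

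For the second question, we show that a clipped version of the moving average algorithm converges exponentially for every $\kappa$, provided that the averaging parameter satisfies $\alpha<(2-L\eta)\eta k_{\min}$ (Theorem \ref{thm:average}). Here $L$ is the smoothness constant of the weighted loss, and any learning rate $\eta<2/L$ is allowed. The trace estimates only need to be nonnegative, so one random sketch per step is enough. A self-tuning choice of $\alpha$ needs no knowledge of $k_{\min}$, and it makes the squared gradients summable without any assumption on the kernel. Finally, the limiting value $2k_{\min}$ of $\alpha/\eta$ cannot be increased (Theorem \ref{thm:average-sharp}).

\textit{Outline.} Section \ref{sec:literature} discusses related work, and Section \ref{sec:ntk} fixes the notation. Section \ref{sec:convergence} establishes the threshold for exact weights. Section \ref{sec:average} treats moving averages. Two auxiliary constructions are given in the appendices.

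\subsection{Literature Review}\label{sec:literature}

Adaptive weights for PINNs have been built from gradient statistics \cite{WTP} and from the NTK \cite{WYP}; see \cite{Duffus} for a recent scheme and an experimental comparison. The closest work to ours is \cite{HP}, from which we take the setting, the assumptions, and the idea of averaging sketched traces. We know of no other convergence analysis of trace weights with a changing kernel. Corollary 2 of \cite{HP}, which controls averaged gradients by rejecting weight updates that exceed a budget, is not affected by the gap mentioned above. Neither are the sketching estimates of that paper.

For a fixed loss, a lower bound on the NTK gives the inequality of Polyak \cite{Polyak} and hence exponential convergence \cite{OS,LZB}. The papers \cite{GGN,Lyu} establish such bounds along gradient descent for wide two-layer PINNs. Stochastic Adam is studied in \cite{Gao}, and second-order methods in \cite{RSS}.

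Failure of convergence is known for other adaptive and multi-loss methods, including Adam \cite{Reddi} and gradient methods for games \cite{Letcher}. The authors of \cite{Zhou} show that stochastic multi-objective methods can fail, and they restore convergence by averaging the weights.

Several of our tools have classical origins. The sharp condition for $AB+BA$ to be positive definite, in terms of the condition numbers of positive definite $A$ and $B$, goes back to Strang \cite{Strang}; see also \cite{Gustafson}. Proposition \ref{prop:general} is a direct application of it. The proof of Lemma \ref{lem:reverse} follows the additive approach of Diaz and Metcalf \cite{DM} to the Kantorovich inequality. Nonquadratic Lyapunov functions, instability under fast switching, and stability under slow variation are familiar in control theory \cite{Liberzon,Desoer}. In our setting the switching is not free, since both the kernel and the weights must come from the Jacobian of one residual map.

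\section{Neural Tangent Kernel}\label{sec:ntk}

We first describe the loss and then the weighting rule.

\subsection{Physics-Informed Loss with Several Terms}

Let $u_\theta$, with $\theta\in\calP\subseteq\R^p$, approximate the solution of a PDE. The errors in the equation and in its side conditions at the collocation points form the residual $\calR(\theta)\in\R^n$. We divide it into $m\ge2$ blocks $\calR^{(j)}(\theta)\in\R^{n_j}$ and set
\[
    \calL_j(\theta)=\tfrac12\|\calR^{(j)}(\theta)\|^2,\qquad F(\theta)=\tfrac12\|\calR(\theta)\|^2.
\]
The basic case is $m=2$, with an interior block and a boundary block. A superscript $(j)$ always denotes a block of a vector. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order.

\subsection{Trace Weights for the Loss}

Let $\nabla\calR(\theta)\in\R^{p\times n}$ be the transposed Jacobian. The NTK is $K(\theta)=\nabla\calR(\theta)^\top\nabla\calR(\theta)$, and its diagonal blocks are $K_{jj}(\theta)$. Given symmetric positive definite matrices $\Lambda_t$, we study the iteration
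\begin{equation}\label{eq:gd}
    \theta_{t+1}=\theta_t-\eta\nabla\calR(\theta_t)\Lambda_t\calR(\theta_t)=\theta_t-\eta\nabla G_t(\theta_t),
    \qquad G_t(\theta)=\tfrac12\calR(\theta)^\top\Lambda_t\calR(\theta),
\end{equation}
with $\eta>0$. We speak of \textit{block weights} when $\Lambda_t=\diag(\lambda_{1,t}I_{n_1},\dots,\lambda_{m,t}I_{n_m})$. The \textit{trace weights} of \cite{WYP} are the block weights $\Lambda_t=\Lambda(\theta_t)$ given by
\begin{equation}\label{eq:trace}
    \lambda_j(\theta)=\frac{\Tr K(\theta)}{\Tr K_{jj}(\theta)}.
\end{equation}
We abbreviate $r_t=\calR(\theta_t)$, $v_t=\Lambda_tr_t$, and $K_t=K(\theta_t)$.

\section{Convergence Analysis}\label{sec:convergence}

Each result below uses part of the following list.

\begin{assumption}[Convergence Assumptions]\label{as:all}\leavevmode
\begin{enumerate}[ref={\theassumption.\arabic*}]
    \item\label{as:domain} The set $\calP$ is open, is convex, and contains the iterates, and $\calR$ is $C^1$ on $\calP$.
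    \item\label{as:weights} There are $\ell_{\min},\ell_{\max}>0$ with $\ell_{\min}I\preceq\Lambda_t\preceq\ell_{\max}I$ for all $t$.
    \item\label{as:kernel} There are $k_{\min},k_{\max}>0$ with $k_{\min}I\preceq K_t\preceq k_{\max}I$ for all $t$.
    \item\label{as:G} Every $\nabla G_t$ is $L$-Lipschitz.
    \item\label{as:F} The gradient $\nabla F$ is $L$-Lipschitz.
    \item\label{as:blocks} Every $\nabla\calL_j$ is $L$-Lipschitz.
\end{enumerate}
\end{assumption}

The first five items are those of \cite{HP}, where the fourth is imposed for all weights $\Lambda(z)$, $z\in\calP$. The counterexamples of this section satisfy that stronger form. For two blocks, the sixth item follows from the fourth and fifth, with a larger $L$, unless every $\Lambda_t$ is a multiple of $I$. Indeed, $\calL_1$ and $\calL_2$ are then linear combinations of $F$ and some $G_t$. We write
\[
    \kappa=\frac{k_{\max}}{k_{\min}},\qquad \bar k=\frac{k_{\max}+k_{\min}}2,\qquad \mu=\frac{\kappa-1}{\kappa+1}.
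\]

\begin{remark}\label{rem:gap}
Assumption \ref{as:all} alone does not imply convergence. The proof of \cite[Theorem 1]{HP} uses the bound $r^\top K\Lambda r\ge\lambda_{\min}(K\Lambda)\|r\|^2$, which can fail because $K\Lambda$ need not be symmetric. For an example, let $O_s$ be the planar rotation by the angle $s$, let $\calP=\R\times(-1,1)$, and set
\[
    \calR(s,w)=O_s\begin{pmatrix}1+w/\sqrt2\\ w/\sqrt2\end{pmatrix},\qquad
    \Lambda(s,w)=O_s\begin{pmatrix}1&-1\\-1&3\end{pmatrix}O_s^\top.
\]
At $w=0$, the eigenvalues of $K$ are $1\pm1/\sqrt2$, those of $\Lambda$ are $2\pm\sqrt2$, and $\nabla\calR\,\Lambda\calR=(-1,0)$. Starting from the origin, we get $\theta_t=(\eta t,0)$ and $\|r_t\|=1$ for all $t$ and $\eta$. Theorem \ref{thm:failure} will show that the trace weights can fail as well.
\end{remark}

We use the standard descent lemma; see, for example, \cite[Lemma 1]{HP}.

\begin{lemma}[Descent Lemma]\label{lem:descent}
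A function $f$ with $L$-Lipschitz gradient on an open convex set satisfies $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ there.
\end{lemma}

We also need two elementary inequalities. Assumption \ref{as:kernel} says that $\|K_t-\bar kI\|\le\mu\bar k$, so
\begin{equation}\label{eq:angle}
    \langle y,K_tv\rangle\ge\bar k\big(\langle y,v\rangle-\mu\|y\|\|v\|\big)\quad\text{for all }y,v\in\R^n.
\end{equation}
Next, if a symmetric matrix $\Lambda$ has spectrum in $[\ell,\chi\ell]$ with $\ell>0$, then $(\Lambda-\ell I)(\chi\ell I-\Lambda)\succeq0$. Hence $(1+\chi)\ell\langle x,\Lambda x\rangle\ge\chi\ell^2\|x\|^2+\|\Lambda x\|^2$, which gives the Kantorovich inequality
\begin{equation}\label{eq:kantorovich}
    \langle x,\Lambda x\rangle\ge c_\infty(\chi)\|x\|\|\Lambda x\|,\qquad c_\infty(\chi)=\frac{2\sqrt\chi}{1+\chi}.
\end{equation}
Together they repair the argument of \cite{HP} for general weights.

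\begin{proposition}[Convergence for General Weights]\label{prop:general}
Let Assumptions \ref{as:domain}--\ref{as:kernel} and \ref{as:F} hold, and suppose that $\gamma=c_\infty(\ell_{\max}/\ell_{\min})-\mu>0$. If $\eta\le\gamma/(2L\ell_{\max})$, then $\|r_t\|\le e^{-\eta\gamma\bar k\ell_{\min}t/2}\|r_0\|$ for all $t$.
\end{proposition}
\begin{proof}
Lemma \ref{lem:descent} applied to $F$, followed by \eqref{eq:angle} and \eqref{eq:kantorovich}, gives
\[
    \|r_{t+1}\|^2\le\|r_t\|^2-2\eta\gamma\bar k\|r_t\|\|v_t\|+L\eta^2k_{\max}\|v_t\|^2.
\]
Since $k_{\max}\le2\bar k$ and $\|v_t\|\le\ell_{\max}\|r_t\|$, the last term is at most $\eta\gamma\bar k\|r_t\|\|v_t\|$. We conclude using $\|v_t\|\ge\ell_{\min}\|r_t\|$.
\end{proof}

For block weights we can do better by replacing $F$ with a nonquadratic function. For $\chi>m-1$, define
\[
    c_m(\chi)=\frac{\chi+m-1}{\sqrt{m(\chi^2+m-1)}},\qquad \beta=\frac{m\chi}{\chi^2+m-1}.
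\]
Here $\beta<1$ because $(\chi-1)(\chi-m+1)>0$. For $1\le\chi\le m-1$, define $c_m(\chi)=c_\infty(\chi)$ and $\beta=1$. The function $c_m$ is continuous and decreasing, with $c_m(1)=1$.

\begin{lemma}[Reverse Cauchy--Schwarz Inequality with a Power]\label{lem:reverse}
For all $x\in[0,\infty)^m$ and $\xi\in[1,\chi]^m$,
\[
    \sum_{j=1}^m\xi_jx_j^{1+\beta}\ge c_m(\chi)\Big(\sum_{j=1}^mx_j^{2\beta}\Big)^{1/2}\Big(\sum_{j=1}^m\xi_j^2x_j^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
For $\chi\le m-1$ this is \eqref{eq:kantorovich}, so let $\chi>m-1$ and $x\ne0$. Set $s_j=\xi_jx_j^{1-\beta}$. Both sides are homogeneous of degree $1+\beta$ in $x$, so we may rescale $x$ to have $\max_js_j=\chi$. Define
\[
    \nu=\frac{2\beta}{1-\beta},\qquad Q(s)=\frac{2s}{\chi+m-1}-\frac1m-\frac{s^2}{\chi^2+m-1},\qquad H(s)=s^\nu Q(s).
\]
The choice of $\beta$ gives the identities
\[
    \frac\beta m=\frac{\chi}{\chi^2+m-1},\qquad \frac{1+\beta}{\chi+m-1}=\frac{1+\chi}{\chi^2+m-1}.
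\]
Therefore
\[
    H'(s)=\frac{2s^{\nu-1}}{1-\beta}\left(\frac{(1+\beta)s}{\chi+m-1}-\frac\beta m-\frac{s^2}{\chi^2+m-1}\right)
    =\frac{2s^{\nu-1}(s-1)(\chi-s)}{(1-\beta)(\chi^2+m-1)}.
\]
Since $H(0)=0$, the minimum of $H$ on $[0,\chi]$ is $H(1)=Q(1)<0$. Direct substitution shows that $Q(\chi)+(m-1)Q(1)=0$, so $Q(\chi)>0$.

Now $x_j^{2\beta}Q(s_j)=\xi_j^{-\nu}H(s_j)$. For an index with $s_j=\chi$, this equals $(\chi/\xi_j)^\nu Q(\chi)\ge Q(\chi)$. For each of the other $m-1$ indices, it is at least $\xi_j^{-\nu}Q(1)\ge Q(1)$. Hence $\sum_jx_j^{2\beta}Q(s_j)\ge0$, that is,
\[
    \frac2{\chi+m-1}\sum_j\xi_jx_j^{1+\beta}\ge\frac1m\sum_jx_j^{2\beta}+\frac1{\chi^2+m-1}\sum_j\xi_j^2x_j^2.
\]
The arithmetic-geometric mean inequality applied to the right-hand side finishes the proof.
\end{proof}

This lemma lets us use the power $1+\beta$ of the block norms as a Lyapunov function.

\begin{theorem}[Convergence for Block Weights]\label{thm:block}
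Let Assumptions \ref{as:domain}--\ref{as:kernel} and \ref{as:blocks} hold, with $L$ enlarged if necessary so that $L\ge k_{\max}$. Suppose that the block weights have the form
\[
    \lambda_{j,t}=\sigma_tb_j\xi_{j,t},\qquad \sigma_t>0,\quad 0<b\le b_j\le1,\quad 1\le\xi_{j,t}\le\chi,
\]
and that $\gamma=c_m(\chi)-\mu>0$. Then for all $t$,
\[
    \|r_t\|\le\frac mb\,e^{-\eta\gamma\bar k\ell_{\min}t/2}\|r_0\|,\quad\text{provided that}\quad
    \eta\le\eta_0:=\frac b{L\ell_{\max}}\left(\frac{\gamma\bar k\ell_{\min}}{12mL\ell_{\max}}\right)^{1/\beta}.
\]
\end{theorem}
\begin{proof}
Let $q=1+\beta\in(1,2]$ and $V(r)=\sum_jb_j^\beta\|r^{(j)}\|^q$. Since $q\le2$,
\begin{equation}\label{eq:equivalence}
    b^\beta\|r\|^q\le V(r)\le m\|r\|^q.
\end{equation}
Fix $t$ with $r_t\ne0$, since otherwise the iteration is stationary. Put $a_j=\|r_t^{(j)}\|$, $h=-\eta K_tv_t$, and $\varepsilon=\eta L\ell_{\max}\|r_t\|$. As $k_{\max}\le L$, we have $\|h\|\le\varepsilon$ and $L\|\theta_{t+1}-\theta_t\|^2\le\varepsilon^2$. Lemma \ref{lem:descent} applied to $\calL_j$ gives
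\[
    \|r_{t+1}^{(j)}\|^2\le a_j^2+2\langle r_t^{(j)},h^{(j)}\rangle+\varepsilon^2.
\]
We claim that
\begin{equation}\label{eq:power}
    \|r_{t+1}^{(j)}\|^q\le a_j^q+q\langle a_j^{q-2}r_t^{(j)},h^{(j)}\rangle+6\varepsilon^q,
\end{equation}
where $a_j^{q-2}r_t^{(j)}$ is read as zero if $a_j=0$. If $a_j\ge\varepsilon$, this follows from the tangent line bound for the concave function $z\mapsto z^{q/2}$ at $a_j^2$, because $\frac q2a_j^{q-2}\varepsilon^2\le\varepsilon^q$. If $a_j<\varepsilon$, the left-hand side is at most $(2\varepsilon)^q\le4\varepsilon^q$, while the middle term on the right is at least $-2\varepsilon^q$. This proves the claim.

Define $y\in\R^n$ by $y^{(j)}=b_j^\beta a_j^{q-2}r_t^{(j)}$. Multiplying \eqref{eq:power} by $b_j^\beta\le1$ and summing yields
\begin{equation}\label{eq:V}
    V(r_{t+1})\le V(r_t)-q\eta\langle y,K_tv_t\rangle+6m\varepsilon^q.
\end{equation}
With $x_j=b_ja_j$, we have
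\[
    \langle y,v_t\rangle=\sigma_t\sum_j\xi_{j,t}x_j^{1+\beta},\qquad \|y\|^2=\sum_jx_j^{2\beta},\qquad \|v_t\|^2=\sigma_t^2\sum_j\xi_{j,t}^2x_j^2.
\]
Lemma \ref{lem:reverse} and \eqref{eq:angle} therefore give
\[
    \langle y,K_tv_t\rangle\ge\gamma\bar k\|y\|\|v_t\|\ge\gamma\bar k\ell_{\min}\langle y,r_t\rangle=\gamma\bar k\ell_{\min}V(r_t).
\]
By \eqref{eq:equivalence} and $\eta\le\eta_0$, the remainder satisfies
\[
    6m\varepsilon^q\le6m\eta L\ell_{\max}\left(\frac{\eta L\ell_{\max}}b\right)^\beta V(r_t)\le\tfrac12\eta\gamma\bar k\ell_{\min}V(r_t).
\]
Since $q-\frac12\ge\frac q2$, inequality \eqref{eq:V} implies $V(r_{t+1})\le e^{-q\eta\gamma\bar k\ell_{\min}/2}V(r_t)$. We iterate this, apply \eqref{eq:equivalence}, and take $q$-th roots.
\end{proof}

We now define the threshold $\kappa_m$ as the unique solution in $(1,\infty)$ of
\[
    c_m(\kappa)=\frac{\kappa-1}{\kappa+1}.
\]
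The same equation with $c_\infty$ has the solution $3+2\sqrt2\in(5,6)$. Hence $\kappa_m=3+2\sqrt2$ for $m\ge7$. For $m\le6$, we have $\kappa_m>m-1$, and $\kappa_m$ solves
\begin{equation}\label{eq:quartic}
    (\kappa+m-1)^2(\kappa+1)^2=m(\kappa^2+m-1)(\kappa-1)^2.
\end{equation}
For $m=2$, the substitution $z=\kappa+1/\kappa$ turns this into $(z+2)^2=2z(z-2)$, which gives
\[
    \kappa_2=2+\sqrt5+2\sqrt{2+\sqrt5}.
\]

\begin{theorem}[Convergence of Trace Weights below the Threshold]\label{thm:ntk}
Let $\{\theta_t\}$ be generated by \eqref{eq:gd} with the weights \eqref{eq:trace}. Let Assumptions \ref{as:domain}, \ref{as:kernel}, and \ref{as:blocks} hold with $\kappa<\kappa_m$. Set
\[
    \chi=\kappa,\qquad \gamma=c_m(\kappa)-\mu>0,\qquad b=\frac{\min_jn_j}{\max_jn_j},\qquad \ell_{\min}=1,\qquad \ell_{\max}=\frac{\kappa n}{\min_jn_j},
\]
and let $\eta\le\eta_0$ as in Theorem \ref{thm:block}. Then
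\[
    \|\calR(\theta_t)\|\le\frac mb\,e^{-\eta\gamma\bar kt/2}\|\calR(\theta_0)\|\quad\text{for all }t.
\]
At the same exponential rate, $\nabla G_t(\theta_t)$ and $\nabla F(\theta_t)$ tend to zero, and $\theta_t$ converges to a point of $\overline\calP$.
\end{theorem}
\begin{proof}
We have $n_jk_{\min}\le\Tr K_{jj}(\theta_t)\le n_jk_{\max}$. Thus Assumption \ref{as:weights} holds with the stated constants, and Theorem \ref{thm:block} applies with
\[
    b_j=\frac{\min_in_i}{n_j},\qquad \xi_{j,t}=\frac{n_jk_{\max}}{\Tr K_{jj}(\theta_t)}\in[1,\kappa],\qquad \sigma_t=\frac{\Tr K_t}{k_{\max}\min_in_i}.
\]
Both gradients have norm at most $\sqrt{k_{\max}}\,\ell_{\max}\|r_t\|$. Summing the steps $\eta\nabla G_t(\theta_t)$ gives the convergence of $\theta_t$.
\end{proof}

\begin{remark}
The same proof applies if the weights are recomputed only at some iterations. Fixed differences of scale between the loss terms are also harmless. If $D$ is a fixed positive block weight matrix, then \eqref{eq:gd} is also the iteration for the residual $D\calR$, with kernel $\widetilde K=DKD$ and weights $\Tr K/\Tr\widetilde K_{jj}$. By Theorem \ref{thm:block}, it is therefore enough that the matrices $DK_tD$ satisfy Assumption \ref{as:kernel} with a ratio below $\kappa_m$.
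\end{remark}

\subsection{Sharpness of the Threshold}

Our counterexamples start from periodic solutions of the residual dynamics. A \textit{cycle} is a triple $(\rho,M,W)$ of smooth functions of one real variable with a common period, such that $\rho\in\R^n\setminus\{0\}$, the matrices $M$ and $W$ are symmetric positive definite, and
\[
    \rho'=-gMv,\qquad v=W\rho,
\]
for some positive function $g$. Put $\omega=\langle v,Mv\rangle^{1/2}$. If $z$ is the original variable, the change of variable $ds=g\omega\,dz$ gives $\rho'=-Mv/\omega$, and we then call the cycle \textit{normalized}.

We will use two further operations on cycles. We may multiply $W$ by a smooth positive periodic scalar. We may also \textit{pad} a cycle, by appending zero entries to $\rho$ and smooth positive periodic diagonal entries to $M$ and $W$. Padding preserves $\omega$ and the normalization.

The next lemma turns a cycle into an exact trajectory of the discrete iteration.

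\begin{lemma}[Realization of a Cycle]\label{lem:realization}
Given a normalized cycle, let $B=(I-\omega^{-2}Mvv^\top)M^{1/2}$ and $\calR(s,w)=\rho(s)+B(s)w$ for $(s,w)\in\R\times\R^n$. Then $B^\top v=0$, and
\[
    K(s,0)=\rho'\rho'^\top+BB^\top=M(s),\qquad \nabla\calR(s,0)W(s)\calR(s,0)=(-\omega(s),0).
\]
In particular, for every $\eta$, a step of \eqref{eq:gd} with weights $W(s)$ maps $(s,0)$ to $(s+\eta\omega(s),0)$.
\end{lemma}
\begin{proof}
Since $v^\top Mv=\omega^2$, we have $B^\top v=0$ and $BB^\top=M-\omega^{-2}Mvv^\top M=M-\rho'\rho'^\top$. The Jacobian of $\calR$ at $(s,0)$ is $[\rho',\,B]$, and $\langle\rho',v\rangle=-\omega$.
\end{proof}

Cycles exist when the weights can take turns being large.

\begin{lemma}[Existence of Cycles]\label{lem:cycles}
Let $\chi>1$, and suppose that there are integers $1\le i<l\le m$ with
\begin{equation}\label{eq:criterion}
    \frac{i\chi+l-i}{\sqrt{l(i\chi^2+l-i)}}<\mu.
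\end{equation}
Then there is a cycle in $\R^m$ with $W=\diag(\xi_1,\dots,\xi_m)$ such that, at every point,
\[
    1<\xi_j<\chi,\qquad k_{\min}I\prec M\prec k_{\max}I,\qquad \|Mv\|^2=\bar k\omega^2.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cycles}.
\end{proof}

The left-hand side of \eqref{eq:criterion} decreases in $\chi$. It equals $c_m(\chi)$ when $(i,l)=(1,m)$ and $\chi\ge m-1$, and it tends to $c_\infty(\chi)$ as $i/l\to1/(1+\chi)$. This already shows that the constants in Proposition \ref{prop:general} and Theorem \ref{thm:block} are optimal, in the following sense.

\begin{corollary}[Sharpness for Bounded Weights]
Suppose that $\chi\ge m-1$ and $\mu>c_m(\chi)$, or that $\mu>c_\infty(\chi)$ and $m$ is sufficiently large. Then there are a residual, block weights $\Lambda(\theta)$ with entries in $[1,\chi]$, and an initial point for which Assumption \ref{as:all} holds and $\inf_t\|r_t\|>0$ for every $\eta$.
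\end{corollary}
\begin{proof}
Normalize the cycle of Lemma \ref{lem:cycles} and apply Lemma \ref{lem:realization}, with $\Lambda(s,w)=W(s)$ and $\theta_0=0$. On $\calP=\R\times\{\|w\|<1\}$, the residual and its first two derivatives are bounded, so the Lipschitz conditions hold.
\end{proof}

For the trace weights, the kernel itself must generate $W$. We also arrange that the hypotheses hold on all of $\R^p$ and that the failure survives perturbation of the initial point.

\begin{theorem}[Failure of Trace Weights above the Threshold]\label{thm:failure}
Let $0<k_{\min}<k_{\max}$. Suppose that $m\le6$ and $\kappa>\kappa_m$, or that $m\ge7$ and $\kappa\ge5.829$, or that $\kappa>3+2\sqrt2$ and $m$ is sufficiently large depending on $\kappa$. Then there is a smooth map $\calR:\R^p\to\R^n$, with $m$ blocks of equal size, that has the following properties.
\begin{enumerate}[label=(\alph*)]
    \item We have $k_{\min}I\preceq K(\theta)\preceq k_{\max}I$ for all $\theta\in\R^p$, and the product of any two components of $\calR$ has a bounded Hessian. In particular, Assumption \ref{as:all} holds for the trace weights from every initial point.
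    \item There is an initial point from which, for every $\eta>0$, the iteration \eqref{eq:gd} with the weights \eqref{eq:trace} keeps $\|r_t\|$, $\|\nabla G_t(\theta_t)\|$, and $\|\nabla F(\theta_t)\|$ bounded away from zero.
    \item There is a nonempty open set of initial points from which the same happens for all sufficiently small $\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first check \eqref{eq:criterion} with $\chi=\kappa$. In the first case, take $(i,l)=(1,m)$. In the second, take $(i,l)=(1,7)$. For $m=7$ and $\kappa=5.829$, the left-hand side of \eqref{eq:quartic} is less than $6525.5$ and the right-hand side exceeds $6525.6$; larger $\kappa$ follow by monotonicity. In the third case, take $i/l$ close to $1/(1+\kappa)$ and $m\ge l$.

\textit{Step 1: Matching the traces.} Take the cycle of Lemma \ref{lem:cycles}, multiply $W$ by $\xi_1^{-1}+\dots+\xi_m^{-1}$, and normalize. Then $\|\rho'\|^2=\bar k$. For an integer $N$, pad the $j$-th coordinate to a block of size $N+1$, repeating its entry in $W$ and appending to $M$ the diagonal entry
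\[
    d_j=\frac{k_{\max}}{\xi_j}-\frac{M_{jj}}N
\]
$N$ times. Each $\xi_j$ ranges over a compact subset of $(1,\kappa)$, so $k_{\min}<d_j<k_{\max}$ for all large $N$. We keep the notation $(\rho,M,W)$ for the padded cycle in $\R^n$, where $n=m(N+1)$. The $j$-th block of $M$ now has trace $Nk_{\max}/\xi_j$, so the trace weights of $M$ are exactly $W$.

Up to the order of the coordinates, the matrix $B$ of Lemma \ref{lem:realization} is the direct sum of the unpadded one and the matrices $\sqrt{d_j}\,I_N$. Hence $\|B\|$ and $\|B'\|$ are bounded independently of $N$. The functions $\|\rho\|$, $\|W\|$, and $\langle\rho,v\rangle>0$ do not depend on $N$. We will fix $N$ in Step 4.

\textit{Step 2: A global residual.} Since $\kappa>3$, we can choose $k_0$ with $k_{\min}<k_0<k_{\max}-\bar k$. Write $w=(w_1,w_2)\in\R^n\times\R^n$, and let $\varepsilon>0$ be small. Choose smooth radial functions $\zeta$ and $\psi$ of $w$ as follows.
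\begin{itemize}
    \item The function $\zeta$ takes values in $[0,\pi/2]$, vanishes near $0$, equals $\pi/2$ for $\|w\|\ge\varepsilon$, and satisfies $\|w\|\|\nabla\zeta\|\le\varepsilon$. A slowly varying function of $\log\|w\|$ will do.
    \item The function $\psi$ has compact support, satisfies $0\le\psi\le1+\varepsilon$ and $\|\nabla\psi\|\le\varepsilon$, and equals $1+\frac N2\|w\|^2$ in a sufficiently small neighborhood of $0$.
\end{itemize}
With $p=2n+1$, define
\[
    \calR(s,w)=\psi(w)\rho(s)+\cos\zeta(w)\,B(s)w_1+\sqrt{k_0}\,\sin\zeta(w)\,w_2.
\]
Wherever $\cos\zeta\ne0$, we have $\|w\|<\varepsilon$ and $|\psi-1|\le\varepsilon^2$. Uniformly on $\R^p$, the Jacobian is therefore $[\psi\rho',\ \cos\zeta\,B,\ \sqrt{k_0}\sin\zeta\,I]+O(\varepsilon)$, and Lemma \ref{lem:realization} gives
\[
    K(s,w)=\cos^2\zeta\,M+\sin^2\zeta\,\big(k_0I+\psi^2\rho'\rho'^\top\big)+O(\varepsilon).
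\]
For small $\varepsilon$, the spectra of $M$ and of $k_0I+\psi^2\rho'\rho'^\top$ lie in a fixed compact subset of $(k_{\min},k_{\max})$. This proves the kernel bounds. The map $\calR$ is periodic in $s$, and for large $\|w\|$ it equals the linear map $\sqrt{k_0}\,w_2$. Products of its components thus have bounded Hessians, and (a) follows.

\textit{Step 3: An invariant line.} For small $\|w\|$,
\begin{equation}\label{eq:local}
    \calR(s,w)=\big(1+\tfrac N2\|w\|^2\big)\rho(s)+B(s)w_1.
\end{equation}
At $w=0$ the Jacobian is $[\rho',\,B,\,0]$, so $K(s,0)=M(s)$ and $\Lambda(s,0)=W(s)$. As in Lemma \ref{lem:realization}, the line $w=0$ is invariant for every $\eta$, and on it $\|r_t\|\ge\min\|\rho\|>0$. Since $\Lambda_t\succeq I$, both gradients have norm at least $\sqrt{k_{\min}}\|r_t\|$. This proves (b).

\textit{Step 4: Attraction to the line.} Here $C$ denotes constants independent of $N$ and $\varepsilon$, and all estimates are uniform in $s$. The trace of $K_{jj}$ is the squared Frobenius norm of the $j$-th block of rows of the Jacobian. From \eqref{eq:local},
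\[
    \Tr K_{jj}(s,w)=\frac{Nk_{\max}}{\xi_j}+2\big\langle(\rho')^{(j)},(B'w_1)^{(j)}\big\rangle+2N\big\langle\rho^{(j)},(Bw_1)^{(j)}\big\rangle+O_N(\|w\|^2).
\]
The weights are unchanged when all traces are divided by $N$, so $\|\Lambda(s,w)-W(s)\|\le C\|w\|+O_N(\|w\|^2)$. A bound of the same form follows for $\|\Lambda\calR-v\|$. Since $B^\top v=0$, the $w$-component of $\nabla\calR\,\Lambda\calR$ is
\[
    (B^\top\Lambda\calR,\,0)+N\langle\rho,\Lambda\calR\rangle w=N\langle\rho,v\rangle w+\mathcal E,\qquad \|\mathcal E\|\le C\|w\|+O_N(\|w\|^2).
\]
Fix $N$ large enough for Step 1 and such that $N\min\langle\rho,v\rangle\ge C+2$. Then fix $\varepsilon$ as in Step 2. Finally, choose $\delta>0$ so that \eqref{eq:local}, $\|\mathcal E\|\le(C+1)\|w\|$, and $\|\calR\|\ge\frac12\min\|\rho\|$ all hold for $\|w\|<\delta$. If $\eta N\max\langle\rho,v\rangle\le1$, one step from this tube produces a $w$-component of norm at most
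\[
    \big(1-\eta N\langle\rho,v\rangle+\eta(C+1)\big)\|w\|\le(1-\eta)\|w\|.
\]
The open tube is therefore invariant, which proves (c).
\end{proof}

\begin{remark}
By (a) and Lemma \ref{lem:descent}, gradient descent with any fixed weights and a small learning rate converges exponentially on this problem from every initial point. The failure is thus caused by the adaptation. The map $\calR$ can be realized as the residual of any linear PDE with linearly independent collocation functionals. It suffices to take $u_\theta=u_*+\sum_{i=1}^n\calR_i(\theta)\varphi_i$, where $u_*$ satisfies the collocation equations and the $\varphi_i$ are dual to the functionals. We do not claim that it comes from a standard feedforward network.
\end{remark}

\section{Moving Averages of the Neural Tangent Kernel}\label{sec:average}

The cycles above rely on weights that change quickly. We now show that averaging the traces, which was introduced in \cite{HP} to save computation, also restores convergence.

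Fix $0<\tau_{\min}\le\tau_{\max}$, and let $\Pi$ be the projection onto $[\tau_{\min},\tau_{\max}]$. Algorithm \ref{alg:average} is the trace form of \cite[Algorithm 3]{HP} with two safeguards: the estimates are nonnegative, and the averages are projected. One may use the positive parts of the sketched block traces of \cite{HP}. Another choice is $\|\nabla\calR^{(j)}(\theta)^\top g\|^2$ with a standard Gaussian $g\in\R^p$. This estimate is nonnegative and unbiased, and one Jacobian-vector product gives it for all blocks.

\begin{algorithm}[ht]
\caption{Gradient descent with averaged trace weights}\label{alg:average}
\begin{algorithmic}[1]
\Require $\theta_0\in\calP$ and $\tau_{1,0},\dots,\tau_{m,0}\in[\tau_{\min},\tau_{\max}]$
\For{$t=0,1,2,\dots$}
    \State $S_t\gets\sum_j\tau_{j,t}$ and $\lambda_{j,t}\gets S_t/\tau_{j,t}$
    \State $\theta_{t+1}\gets\theta_t-\eta\nabla\calR(\theta_t)\Lambda_t\calR(\theta_t)$
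    \State Choose $\alpha_t\in[0,1]$ and obtain estimates $\widehat\tau_{j,t+1}\ge0$ of $\Tr K_{jj}(\theta_{t+1})$
    \State $\tau_{j,t+1}\gets\Pi\big((1-\alpha_t)\tau_{j,t}+\alpha_t\widehat\tau_{j,t+1}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The weights lie in $[1,m\tau_{\max}/\tau_{\min}]$. Assumption \ref{as:weights} is therefore automatic, and Assumption \ref{as:G} follows from Assumption \ref{as:blocks} with a larger, deterministic constant.

\subsection{Convergence for Every Condition Number}

Let $\delta_t=G_t(\theta_{t+1})/G_t(\theta_t)$ be the observed reduction factor of the current loss, with $\delta_t=0$ if $r_t=0$.

\begin{theorem}[Convergence with Averaged Traces]\label{thm:average}
Run Algorithm \ref{alg:average} under Assumptions \ref{as:domain} and \ref{as:G} with $\eta<2/L$, and let $\bar\eta=(2-L\eta)\eta$. The following hold for every sequence of nonnegative estimates.
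\begin{enumerate}[label=(\alph*)]
    \item If $K_t\succeq k_{\min}I$ and $\alpha_t\le\alpha<\bar\eta k_{\min}$ for all $t$, then
    \[
        \|\calR(\theta_t)\|^2\le\frac{\tau_{\max}}{\tau_{\min}}\,e^{-(\bar\eta k_{\min}-\alpha)t}\|\calR(\theta_0)\|^2.
    \]
    \item If $\alpha_t\le1-\sqrt{\delta_t}$ for all $t$, then, with no assumption on the kernel,
    \[
        \sum_{t=0}^\infty\|\nabla G_t(\theta_t)\|^2\le\frac{2m\tau_{\max}}{\bar\eta\,\tau_{\min}}\|\calR(\theta_0)\|^2.
    \]
    If in addition $K_t\succeq k_{\min}I$ for all $t$, the bound in (a) holds with $\alpha$ replaced by $\bar\eta k_{\min}/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Once the residual vanishes, $\theta_t$ is constant, so we only consider steps with $r_t\ne0$. Lemma \ref{lem:descent} gives
\begin{equation}\label{eq:Gdescent}
    G_t(\theta_{t+1})\le G_t(\theta_t)-\frac{\bar\eta}2\|\nabla G_t(\theta_t)\|^2,
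\end{equation}
and in particular $0\le\delta_t\le1$. Define
\[
    E_t=\frac{G_t(\theta_t)}{S_t}=\sum_j\frac{\calL_j(\theta_t)}{\tau_{j,t}},\qquad\text{so that}\qquad
    \frac{\|r_t\|^2}{2\tau_{\max}}\le E_t\le\frac{\|r_t\|^2}{2\tau_{\min}}.
\]
The projection is nondecreasing and satisfies $\Pi(x)\ge x$ for $x\le\tau_{\max}$. Since the estimates are nonnegative, it follows that $\tau_{j,t+1}\ge(1-\alpha_t)\tau_{j,t}$. This one-sided bound, familiar from the analysis of Adam-type methods, yields
\begin{equation}\label{eq:energy}
    (1-\alpha_t)E_{t+1}\le\sum_j\frac{\calL_j(\theta_{t+1})}{\tau_{j,t}}=\delta_tE_t.
\end{equation}
If $K_t\succeq k_{\min}I$, then $\Lambda_t\succeq I$ implies $\|\nabla G_t(\theta_t)\|^2\ge k_{\min}\|\Lambda_tr_t\|^2\ge2k_{\min}G_t(\theta_t)$. By \eqref{eq:Gdescent},
\begin{equation}\label{eq:delta}
    0\le\delta_t\le1-\bar\eta k_{\min}.
\end{equation}

In case (a), we thus have $\alpha<1$ and
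\[
    E_{t+1}\le\frac{1-\bar\eta k_{\min}}{1-\alpha}E_t\le e^{-(\bar\eta k_{\min}-\alpha)}E_t,
\]
which gives the stated bound.

In case (b), we have $E_{t+1}\le\sqrt{\delta_t}\,E_t$. This follows from \eqref{eq:energy} if $\delta_t>0$, and from $r_{t+1}=0$ otherwise. Using $1-\sqrt{\delta_t}\ge(1-\delta_t)/2$ and \eqref{eq:Gdescent}, we obtain
\[
    E_t-E_{t+1}\ge\frac{G_t(\theta_t)-G_t(\theta_{t+1})}{2S_t}\ge\frac{\bar\eta}{4m\tau_{\max}}\|\nabla G_t(\theta_t)\|^2.
\]
Summing over $t$ proves the first claim. Under the kernel bound, \eqref{eq:delta} gives $E_{t+1}\le e^{-\bar\eta k_{\min}/2}E_t$, which proves the second.
\end{proof}

\begin{remark}
For the averaged scheme, Theorem \ref{thm:average} implies the $O(1/T)$ bounds sought in \cite{HP}, and it strengthens them to convergence of the last iterate. It uses neither $k_{\max}$ nor the restriction $\eta\le2k_{\min}\ell_{\min}/(Lk_{\max}\ell_{\max}^2)$ imposed there. The rule $\alpha_t=1-\sqrt{\delta_t}$ needs only loss values that are computed anyway. Under the kernel bound it keeps $\alpha_t\ge\bar\eta k_{\min}/2$, so the weights continue to adapt.
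\end{remark}

\subsection{Sharpness of the Averaging Rate}

Theorem \ref{thm:average}(a) covers $\alpha=a\eta$ for every $a<2k_{\min}$ once $\eta$ is small. To show that no $a>2k_{\min}$ is admissible, we need a cycle in which the ratio $u$ of the two averaged traces never decays faster than the average allows.

\begin{lemma}[Cycles with Slowly Decaying Traces]\label{lem:slow}
For every $a'>2k_{\min}$ there are a smooth positive periodic function $u$ and a normalized cycle in $\R^2$ with
\[
    W=\diag(1+1/u,\,1+u),\qquad M\succeq k_{\min}I,\qquad \omega u'\ge-a'u.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:slow}.
\end{proof}

\begin{theorem}[Failure of Faster Averaging]\label{thm:average-sharp}
Let $k_{\min}>0$ and $a>2k_{\min}$. There are positive constants $k_{\max}$, $L$, $\tau_{\min}$, $\tau_{\max}$, and $\eta_1$ with the following property. For every $\eta\le\eta_1$ and $\alpha\in[a\eta,1]$, there are a smooth residual with two blocks and an initial point for which Algorithm \ref{alg:average}, run with $\alpha_t=\alpha$ and with exact traces both at initialization and as estimates, satisfies Assumption \ref{as:all}, never activates the projection, and has $\inf_t\|r_t\|>0$.
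\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:slow} with $a'\in(2k_{\min},a)$, and let $\Phi(s)=s+\eta\omega(s)$. For small $\eta$ we have $\Phi'\ge\frac12$, so $\Phi$ is a diffeomorphism that commutes with translation by the period. Define a periodic function $T$ by
\begin{equation}\label{eq:T}
    T(\Phi(s))=u(s)+\frac{u(\Phi(s))-u(s)}\alpha
    =u(s)+\frac\eta\alpha\,\omega(s)\int_0^1u'\big(s+z\eta\omega(s)\big)\,dz.
\end{equation}
Since $\eta/\alpha\le1/a$, the function $T$ and its first two derivatives are bounded uniformly in $\eta$ and $\alpha$. Moreover, $T\ge(1-a'/a)\min u-O(\eta)$. Hence $T$ is uniformly positive for $\eta\le\eta_1$, if $\eta_1$ is small enough.

Choose a constant $D$, independent of $\eta$ and $\alpha$, so large that $d_1=DT-M_{11}$ and $d_2=D-M_{22}$ are at least $k_{\min}$. Pad the $j$-th coordinate of the cycle to a block of size two, repeating its entry in $W$ and appending $d_j$ to $M$. Let $\calR$ be given by Lemma \ref{lem:realization} on $\calP=\R\times\{\|w\|<1\}$. This residual and its first two derivatives are bounded uniformly in $\eta$ and $\alpha$. At $(s,0)$, its kernel is at least $k_{\min}I$, and its block traces are $DT(s)$ and $D$. Let $[\tau_{\min},\tau_{\max}]$ contain $D$ and the range of $Du$.

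The function $u\circ\Phi-u$ is nonpositive at a maximum of $u$ and nonnegative at a minimum, so it vanishes at some $s_*$. Set $s_0=\Phi(s_*)$ and $s_{t+1}=\Phi(s_t)$, and start from $\theta_0=(s_0,0)$. We claim that
\[
    \theta_t=(s_t,0),\qquad \tau_{1,t}=Du(s_t),\qquad \tau_{2,t}=D.
\]
This holds for $t=0$, because \eqref{eq:T} gives $T(s_0)=u(s_0)$. If it holds at step $t$, then $\Lambda_t=W(s_t)$, and Lemma \ref{lem:realization} gives $\theta_{t+1}=(s_{t+1},0)$. By \eqref{eq:T},
\[
    (1-\alpha)Du(s_t)+\alpha DT(s_{t+1})=Du(s_{t+1}),
\]
while the second average remains equal to $D$. The projection is inactive, and the claim follows by induction. Thus $\|r_t\|\ge\min\|\rho\|>0$. The uniform bounds on $\calR$ and $W$ provide $k_{\max}$ and $L$.
\end{proof}

\section{Conclusion}

Gradient descent with exact trace weights converges exponentially below a threshold on the kernel condition number, and it can fail above that threshold. A clipped moving average of the traces converges for every condition number when $\alpha/\eta$ stays below $2k_{\min}$ and the learning rate is small, and this constant is optimal. Some questions remain open. We have not decided the borderline cases $\kappa=\kappa_m$ and $\alpha=2\eta k_{\min}$. For a fixed $m\ge7$, the threshold is only located in $[3+2\sqrt2,\,5.829]$. Our thresholds are also worst-case values over all block sizes and smooth parametrizations, so a particular network architecture may tolerate more.

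\appendix

\section{Proof of Lemma \ref{lem:cycles}}\label{app:cycles}

\begin{proof}
Let $x\in\R^m$ have its first $l$ entries equal to $1$ and the others equal to $0$. For a positive $1$-periodic function $f$, set
\[
    \xi_j(z)=f(z+j/l),\qquad W=\diag(\xi_1,\dots,\xi_m),\qquad y=Wx,\qquad \bar y=\frac{\int_0^1y\,dz}{\int_0^1\|y\|\,dz}.
\]
Suppose first that $f=\chi$ on $[0,i/l)$ and $f=1$ on $[i/l,1)$. Exactly $i$ of the first $l$ entries of $y(z)$ are then equal to $\chi$, so $\|y(z)\|^2=i\chi^2+l-i$. Also $\int_0^1y\,dz=(i\chi+l-i)x/l$. Thus $\|\bar y\|$ is the left-hand side of \eqref{eq:criterion}. By approximation in $L^1$, we can replace $f$ by a smooth function with values in $(1,\chi)$ and keep $\|\bar y\|<\mu$.

The smooth function $d=y-\|y\|\bar y$ has mean zero and satisfies $\|d-y\|<\mu\|y\|$. For $\varepsilon>0$, define the periodic curve
\[
    \rho(z)=x-\varepsilon\int_0^zd(z')\,dz'.
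\]
As $\varepsilon\to0$, the function $v=W\rho$ tends to $y$ uniformly. We fix $\varepsilon$ so small that $\rho\ne0$ and $\|d-v\|<\mu\|v\|$ everywhere. Since $\mu<1$, we have $\langle d,v\rangle>0$. The distance from $v$ to the line spanned by $d$ is at most $\|d-v\|$, so the angle $\phi$ between $d$ and $v$ satisfies $\sin\phi<\mu$.

Let $\widehat d=d/\|d\|$ and $\widehat v=v/\|v\|$, and define
\[
    M=\bar k\big(I+\widehat d\,\widehat d^\top-\widehat v\,\widehat v^\top\big).
\]
The symmetric matrix $\widehat d\,\widehat d^\top-\widehat v\,\widehat v^\top$ has rank at most two, trace zero, and squared Frobenius norm $2\sin^2\phi$. Its spectral norm is therefore $\sin\phi<\mu$, which gives $k_{\min}I\prec M\prec k_{\max}I$. Furthermore, $Mv=\bar k\langle\widehat d,v\rangle\widehat d$ is a positive multiple of $d=-\rho'/\varepsilon$, so $(\rho,M,W)$ is a cycle. Finally, $\|Mv\|^2=\bar k^2\langle\widehat d,v\rangle^2=\bar k\omega^2$.
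\end{proof}

\section{Proof of Lemma \ref{lem:slow}}\label{app:slow}

\begin{proof}
We keep the residual in the first coordinate while $u$ decays, and move it to the second coordinate during a short interval in which $u$ recovers. Write $k=k_{\min}$. All functions below are smooth and $1$-periodic in a variable $z$, and a dot denotes $d/dz$.

Choose $u_0>0$ with $\Delta=a'-2k(1+1/u_0)>0$, and let $0<\varepsilon<1/3$. Take $f\ge0$ with $\int_0^1f=1$ and $f=0$ on $[0,1-\varepsilon]$. Define $u$ by $\dot u/u=a'(f-1)$ and $\min u=u_0$. Then $\dot u\ge-a'u$, and consequently $u\le u_0e^{a'}$. Take a function $\vartheta$ equal to $0$ on $[\varepsilon,1-2\varepsilon]$ and to $\pi/2$ on $[1-\varepsilon,1]$, and set
\[
    \Gamma=\Big(-\frac{\dot u}u-2k\Big(1+\frac1u\Big)\Big)\cos^2\vartheta-2k(1+u)\sin^2\vartheta.
\]
Wherever $\cos\vartheta\ne0$, we have $\dot u/u=-a'$. Hence
\[
    \bar\Gamma:=\int_0^1\Gamma\,dz\ge(1-3\varepsilon)\Delta-6\varepsilon k(1+u_0e^{a'}),
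\]
and we fix $\varepsilon$ so that $\bar\Gamma>0$. Let $E$ be a positive periodic solution of $\dot E=(\Gamma-\bar\Gamma)E$, and define
\[
    \rho=\sqrt E\,\big(\sqrt u\cos\vartheta,\ \sin\vartheta\big),\qquad v=W\rho=(1+u)(\rho_1/u,\ \rho_2).
\]
Differentiating $E=\rho_1^2/u+\rho_2^2$ and expanding $\|v\|^2$ give, respectively,
\[
    \dot E=\frac{2\langle\dot\rho,v\rangle}{1+u}-\frac{\dot u}uE\cos^2\vartheta,\qquad
    \Gamma E=-\frac{2k\|v\|^2}{1+u}-\frac{\dot u}uE\cos^2\vartheta.
\]
Subtracting the first identity from the second shows that $h=-\dot\rho-kv$ satisfies $\langle h,v\rangle=\frac12\bar\Gamma(1+u)E>0$. The matrix
\[
    M=kI+\frac{hh^\top}{\langle h,v\rangle}
\]
is therefore smooth and satisfies $M\succeq kI$ and $Mv=kv+h=-\dot\rho$. So $(\rho,M,W)$ is a cycle with $g=1$. After the normalization $ds=\omega\,dz$, we have $\omega u'=\dot u\ge-a'u$.
\end{proof}

\begin{thebibliography}{99}

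\bibitem{Desoer} C.~A. Desoer. Slowly varying system $\dot x=A(t)x$. \textit{IEEE Trans. Automat. Control}, 14:780--781, 1969.

\bibitem{DM} J.~B. Diaz and F.~T. Metcalf. Stronger forms of a class of inequalities of G.~P\'olya--G.~Szeg\H{o}, and L.~V. Kantorovich. \textit{Bull. Amer. Math. Soc.}, 69:415--418, 1963.

\bibitem{Duffus} B.~Duffus, S.~Denman, E.~Goan, and M.~J. Aburn. Adaptive asymmetric loss balancing for physics-informed neural networks. arXiv:2612.27867, 2026.

\bibitem{Gao} Y.~Gao. On the global convergence of stochastic Adam for physics-informed neural networks. arXiv:2611.11905, 2026.

\bibitem{GGN} Y.~Gao, Y.~Gu, and M.~Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. In \textit{International Conference on Machine Learning}, 2023.

\bibitem{Gustafson} K.~Gustafson. The angle of an operator and positive operator products. \textit{Bull. Amer. Math. Soc.}, 74:488--492, 1968.

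\bibitem{HP} M.~Hirsch and F.~Pichi. Convergence and sketching-based efficient computation of neural tangent kernel weights in physics-based loss. arXiv:2511.15530, version of November 2025.

\bibitem{Jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \textit{Advances in Neural Information Processing Systems}, 2018.

\bibitem{Letcher} A.~Letcher. On the impossibility of global convergence in multi-loss optimization. arXiv:2005.12649, 2020.

\bibitem{Liberzon} D.~Liberzon. \textit{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{LZB} C.~Liu, L.~Zhu, and M.~Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. arXiv:2003.00307, 2020.

\bibitem{Lyu} Z.~Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357, 2026.

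\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? arXiv:1812.10004, 2018.

\bibitem{Polyak} B.~T. Polyak. Gradient methods for the minimisation of functionals. \textit{USSR Comput. Math. Math. Phys.}, 3:864--878, 1963.

\bibitem{Raissi} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \textit{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{Reddi} S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \textit{International Conference on Learning Representations}, 2018.

\bibitem{RSS} K.~Riedl, J.~Sirignano, and K.~Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452, 2026.

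\bibitem{Strang} W.~G. Strang. Eigenvalues of Jordan products. \textit{Amer. Math. Monthly}, 69:37--40, 1962.

\bibitem{WTP} S.~Wang, Y.~Teng, and P.~Perdikaris. Understanding and mitigating gradient flow pathologies in physics-informed neural networks. \textit{SIAM J. Sci. Comput.}, 43:A3055--A3081, 2021.

\bibitem{WYP} S.~Wang, X.~Yu, and P.~Perdikaris. When and why PINNs fail to train: A neural tangent kernel perspective. \textit{J. Comput. Phys.}, 449:110768, 2022.

\bibitem{Zhou} S.~Zhou, W.~Zhang, J.~Jiang, W.~Zhong, J.~Gu, and W.~Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In \textit{Advances in Neural Information Processing Systems}, 2022.

\end{thebibliography}
\end{document}
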